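\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype,booktabs}
\usepackage{amsmath,amssymb,amsthm,thm-restate}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Fair Division among Groups with Additive Valuations:\\
An Asymptotically Optimal Envy Bound\\ in Randomized Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the allocation of indivisible items to $k$ groups that together contain $n$ agents with nonnegative additive valuations. \citet{Dupre} proved that eliminating envy may require the removal of $\Omega(\sqrt{n-k})$ items. The accompanying upper bound in terms of $n-k$ loses logarithmic factors, is weaker when $k$ is not a prime power, and has a topological proof. Finding an efficient algorithm was left open.

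We give a randomized algorithm that, for all $n>k\ge2$ and all group sizes, computes in expected polynomial time an allocation that is envy-free up to $O(\sqrt{n-k})$ items. This is optimal up to a constant factor. In the same allocation, every agent who is alone in her group is envy-free up to $O(\log^3(n-k+1))$ items.

We also consider the more demanding model with one private agent per group and $t$ consensus valuations shared by all groups. For every $k$, we compute in expected polynomial time an allocation that is envy-free up to one item for the private agents and up to $O(t^2)$ items for the consensus agents.
\end{abstract}

\section{Introduction}
Indivisible resources are often given to groups. The members of a household or a laboratory use one bundle together, but each of them judges it by her own valuation. An allocation is envy-free up to $c$ items (EF$c$) if any envy of an agent toward another group disappears once at most $c$ items are deleted from that group's bundle. Two basic questions are how small $c$ can be made, and whether a corresponding allocation can be found efficiently.

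Suppose that $n$ agents with additive valuations form $k$ groups and that there are $m$ items. For $n=k$, an EF1 allocation can be computed in polynomial time~\citep{Lipton}. For general groups, \citet{MS} used discrepancy theory to compute an allocation with $c=O(\sqrt n)$.

\citet{Dupre} identified $n-k$ as the relevant parameter. That paper gives, for all group sizes with $n\ge k+4$, instances that force $c=\Omega(\sqrt{n-k})$. It also proves that
\begin{equation}\label{eq:old}
c=O\bigl(\min\{\sqrt{(n-k)\log k},\ n-k\}\bigr)
\end{equation}
is attainable if $k$ is a prime power, and that a further factor $\log m/\log k$ suffices for other $k$. These upper bounds rest on a necklace-splitting theorem of \citet{JPZ}, and the paper asks for efficient algorithms. The gap is already visible for one couple and $k-1$ single agents. There, the lower bound is constant, while the algorithm of \citet{MS} guarantees only $O(\sqrt k)$.

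\paragraph{Group bound.}
Our main result matches the lower bound algorithmically, for every number of groups and all group sizes.

\begin{restatable}{theorem}{maingroup}\label{thm:group}
Let $n$ agents with nonnegative rational additive valuations be partitioned into $k$ non-empty groups, where $n>k\ge2$. There is a randomized algorithm that runs in expected polynomial time and returns an allocation of all the items in which
\begin{itemize}
\item every agent is envy-free up to $O(\sqrt{n-k})$ items, and
\item every agent who is alone in her group is envy-free up to $O(\log^3(n-k+1))$ items.
\end{itemize}
\end{restatable}

The implied constants are absolute. They are large, and we have not tried to optimize them. Theorem~\ref{thm:group} answers the algorithmic question of \citet{Dupre} for the group-allocation model, with a bound that has neither the logarithmic factors nor the prime-power condition of~\eqref{eq:old}. Its second part shows that the square-root loss can be confined to the agents who actually share a bundle.

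\paragraph{Proof sketch of the group bound.}
We encode the members of the larger groups by $d=O(n-k)$ additive measures. The larger groups must receive nearly the largest bundles in each measure. The difficulty is that there may be far more than $d$ single agents, so we cannot afford to balance their valuations too.

Instead, we let them choose. We prepare disjoint \emph{tracks}, which are sequences of admissible bundles that gain at most one item per step, and run deferred acceptance on them. If the tracks join randomly paired blocks of items, a counting argument shows that every agent gets a bundle. This allocates a constant fraction of the items and preserves EF1. Repeating it naively would lose $\sqrt d$ in every round. By postponing the rounding of fractional items, we pay this loss only once while reducing the number of unallocated items from $\lambda kd$ to $O(kd\log\lambda)$.

A bounded number of such reductions makes $\lambda$ very small, but not constant. To close the gap, we choose a balanced fractional partition into slightly more than $k$ parts by maximizing a randomly perturbed concave function. Concentration of measure yields a sharp threshold: as soon as a small fraction of the parts are envied by nobody, almost all parts are nearly unenvied after a slight trimming. One run of deferred acceptance then allocates all but $O(kd)$ items. From that point on, the errors of successive rounds form a geometric series.

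\paragraph{Consensus bound.}
\citet{Dupre} derives \eqref{eq:old} from a stronger model, in which each group has one private agent together with a copy of each of $t$ consensus agents. The bounds there are those above, with $t$ in place of $n-k$. The first of our tools also applies to this model.

\begin{restatable}{theorem}{maincons}\label{thm:cons}
Let $k\ge2$ and $t\ge1$. Suppose that each of $k$ groups consists of one private agent and of the same $t$ consensus agents, all with nonnegative rational additive valuations on $m$ items. There is a randomized algorithm that runs in expected polynomial time and returns an allocation that is EF$1$ for the private agents and EF$c$ for the consensus agents, where
\[
c=O\Bigl(\min\Bigl\{t^2,\ \sqrt t\,\log^2\Bigl(2+\frac{m}{kt}\Bigr)\Bigr\}\Bigr).
\]
\end{restatable}

For every $k$, this gives $c=O(1)$ when $t$ is fixed, and $c=O(\sqrt t)$ when $m=O(kt)$. In other regimes it can be weaker than the existential bound of \citet{Dupre}. We do not obtain an efficient $O(\sqrt t)$ guarantee for this model in general, because the proof of Theorem~\ref{thm:group} allows a single agent to take a small bundle that she likes.

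\subsection{Related work}
The closest work is that of \citet{Dupre}. Earlier lower bounds for groups are due to \citet{KSV}, \citet{MS}, \citet{CLS} and \citet{MM}. \citet{GY} show that EF1 can fail for three couples. \citet{Bu} and \citet{BELS} treat private valuations together with one common valuation, which is the case $t=1$ of Theorem~\ref{thm:cons}, and obtain EF1 for both. \citet{SSCK} exploit one-sided discrepancy constraints to get nearly tight bounds for proportionality among groups. Our constraints are also one-sided, but they compare bundles with each other.

Several ingredients below are adapted from earlier work. The passage from additive errors to EF$c$ follows \citet{MS}, and the initial round-robin phase in Section~\ref{sec:threshold} is taken from \citet{Dupre}. Our bidding procedure is deferred acceptance with salaries~\citep{CK}, where a position on a track plays the role of the salary. \citet{CGH} also match agents to progressively trimmed bundles. Paths of single-item exchanges are used for balanced allocations by \citet{KSV} and \citet{CRDS}. We keep envy from accumulating across rounds by the ordering argument of \citet{BB}. \citet{DI} likewise complete bundles obtained from a sparse fractional allocation by envy-cycle elimination. Optimizing a random objective to get a mostly integral point is in the spirit of \citet{Rothvoss} and \citet{ES}. Finally, our rounding uses the Koml\'os bound, which was proved and made algorithmic by \citet{GFLa,GFLb}, in the bit-complexity version of \citet{AC}.

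\section{Preliminaries}
The set of items is $M$, and $m=|M|$. A \emph{partial allocation} of a pool $R\subseteq M$ is a list $(A_1,\dots,A_k)$ of disjoint subsets of $R$. It is an \emph{allocation} of $R$ if the subsets cover $R$. An agent of group $i$ with valuation $v$ is EF$c$ if for each $j$ there is $Z\subseteq A_j$ with $|Z|\le c$ and $v(A_i)\ge v(A_j\setminus Z)$.

For a map $u\colon M\to\R^d$, a set $A$ and a vector $y\in\R^M$, write $u(A)=\sum_{g\in A}u(g)$ and $u(y)=\sum_g y_gu(g)$. Inequalities between vectors are coordinatewise, and adding a scalar to a vector adds it to every coordinate. The word ``within'' refers to $\|\cdot\|_\infty$. Logarithms are in base $2$. \emph{Efficiently} means in expected polynomial time on rational input.

A \emph{fractional partition} of $R$ into $q$ parts is a nonnegative matrix $x=(x_{jg})_{j\in[q],g\in R}$ whose columns sum to $1$. Its rows are denoted by $x_j$. An item is \emph{split} if its column has at least two positive entries. The fractional partitions with prescribed values $u(x_1),\dots,u(x_q)$ form a polytope whose vertices have at most $|R|+qd$ positive entries. Hence we can \emph{sparsify} $x$ by linear programming: we keep these values and leave at most $qd$ items split.

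We use the following results. Put $\sigma(p)=(d\min\{p,d\})^{1/4}$.

\begin{theorem}\label{thm:signs}
Given $p$ rational vectors in $\R^d$, one can efficiently find signs such that the signed sum has maximum norm
\begin{enumerate}
\item[(a)] less than $99$, if the vectors have Euclidean norm at most $1$ \citep[Theorem~1.1]{AC};
\item[(b)] $O(\sqrt{p\log(2d/p)})$, if the vectors lie in $[-1,1]^d$ and $p\le d$ \citep{Spencer,LM}.
\end{enumerate}
In particular, the bound $O(\sigma(p))$ is attainable for any $p$ vectors in $[-1,1]^d$.
\end{theorem}

\begin{theorem}[\citealp{Talagrand,Maurey}]\label{thm:talagrand}
Let $\xi$ have independent coordinates with density $e^{-|z|}/2$. Let $B_1$ and $B_2$ be the unit balls of $\ell_1$ and $\ell_2$. For every Borel set $\mathcal E$ of positive probability and every $r>0$,
\[
\Pr\bigl[\xi\notin\mathcal E+6\sqrt r\,B_2+9r\,B_1\bigr]\le e^{-r}/\Pr[\xi\in\mathcal E].
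\]
\end{theorem}

The next two lemmas follow from standard arguments, which we include in the appendix. The first applies the bitwise rounding of \citet{LSV} to Theorem~\ref{thm:signs}(a). The second is the construction of \citet{GS} for the Steinitz lemma.

\begin{restatable}{lemma}{rounding}\label{lem:round}
Let $x$ be a fractional partition of $R$, and let $w(g)$, $g\in R$, be vectors of Euclidean norm at most $1$. One can efficiently find a partition $(T_j)$ of $R$ such that $w(T_j)$ is within $O(1)$ of $w(x_j)$ for every $j$, and $g\in T_j$ whenever $x_{jg}=1$.
\end{restatable}

By scaling, the error is $O(\sqrt d)$ for vectors in $[0,1]^d$.

\begin{restatable}{lemma}{steinitz}\label{lem:steinitz}
Let $w(g)\in\R^d$, $g\in P$, have first coordinate $1$. One can efficiently order $P$ so that the following holds. For $\tau\in[0,1]$, let $P(\tau)$ consist of the first $\max\{0,\lfloor\tau|P|\rfloor-d\}$ items. Then some vector $z$ with $\one_{P(\tau)}\le z\le\one_P$ satisfies $w(z)=\tau\,w(P)$.
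\end{restatable}

The entries of $z-\one_{P(\tau)}$ sum to less than $d+1$. In particular, if the vectors lie in $[-1,1]^d$, then for every $p$ the sum of the first $p$ vectors is within $O(d)$ of $(p/|P|)\,w(P)$.

\section{Proof of the group bound}
\maingroup*

We first replace each member of a larger group by two bounded measures. The argument is that of \citet{MS}, with one-sided hypotheses, and is given in the appendix.

\begin{restatable}{lemma}{reduction}\label{lem:reduction}
Let $w$ be a nonnegative additive valuation, and let $E\ge1$ be an integer with $m\ge2kE$. One can efficiently find $y,z\colon M\to[0,1]$ with the following property. If an allocation of $M$ and a group $h$ satisfy
\[
y(A_j)\le y(A_h)+E,\qquad z(A_j)\le z(A_h)+E,\qquad y(A_j)\le 6y(M)/k+E
\]
for all $j$, then an agent of group $h$ with valuation $w$ is EF$(13E)$.
\end{restatable}

This leads to the following setting. The groups are divided into a set $I$ of \emph{singletons}, with valuations $v_i$, and a set $J=[k]\setminus I$. We are given $u\colon M\to[0,1]^d$, where $d\ge2$ and the first coordinate of every $u(g)$ is $1$. A partial allocation of a pool $R$ is \emph{$(a,e)$-fair} if
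\begin{enumerate}
\item[(F1)] every singleton is EF$a$;
\item[(F2)] $u(A_j)\le u(A_h)+e$ for all $j\in[k]$ and $h\in J$;
\item[(F3)] $u(A_j)\le u(R)/k+e$ for all $j\in[k]$.
\end{enumerate}
The theorem will follow from three lemmas, each suited to a different pool size.

\begin{lemma}\label{lem:integral}
For any pool $R$, one can efficiently compute
\begin{enumerate}
\item[(a)] a $(1,O(1))$-fair partial allocation that leaves $O(k2^{d^2})$ items;
\item[(b)] an allocation of $R$ that is EF$1$ for the singletons and in which any two vectors $u(A_i),u(A_j)$ are within $O\bigl(\min\{d^2,\sqrt d\,\log^2(2+|R|/(kd))\}\bigr)$ of each other.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:deferred}
If $|R|\le\lambda kd$ with $\lambda\ge2$, one can efficiently compute a $(1,O(\sqrt d))$-fair partial allocation that leaves $O(kd\log\lambda)$ items.
\end{lemma}

\begin{lemma}\label{lem:threshold}
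If $|R|\le\lambda kd$ for an integer $\lambda\ge2$, one can compute an $(a,O(\sqrt d+a))$-fair partial allocation that leaves $O(kd)$ items, where $a=O(\lambda^7\log^2(\lambda d))$. The expected time is polynomial in $\lambda$ and the input size.
\end{lemma}

\subsection{Bidding on tracks}\label{sec:tracks}
A \emph{track} is a sequence $(W_0,W_1,\dots)$ of at least two sets of items, called \emph{windows}, such that $|W_p\setminus W_{p-1}|\le1$ for all $p\ge1$. A \emph{position} is a track together with an index $p$.

Suppose that we have several tracks on disjoint sets of items, and a priority order on the agents. Each agent ranks all positions by the value of their windows, with ties broken as specified later. The \emph{bidding procedure} starts with all agents free and repeats the following steps until no agent is free.
\begin{itemize}
\item A free agent bids for the best position for which she has not yet bid.
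\item A track that receives a bid for index $0$ is \emph{closed}. It rejects all bids, including the one it holds and all future ones.
\item An open track holds the bid of smallest index that it has received, with ties going to the agent of higher priority. It rejects the others. Rejected agents become free.
\end{itemize}
The procedure \emph{fails} if a free agent has no position left. No bid is repeated, so the running time is polynomial. Note that an open track that has received a bid holds one.

\begin{lemma}\label{lem:bidding}
Suppose that the procedure does not fail, and give each agent the window of her held bid. Then the agents are EF$1$ toward each other, and no agent envies an agent of lower priority. Moreover, no agent envies any window of a track that received no bid.
\end{lemma}
\begin{proof}
An agent's held bid is her last one, so she does not envy any position for which she has not bid. This proves the last assertion. Suppose that agent $j$ receives $W_p$, so that $p\ge1$. Nobody has bid for index $p-1$ of this track. Thus nobody envies $W_{p-1}$, which contains all but at most one item of $W_p$. Also, no agent of higher priority than $j$ has bid for index $p$ of this track.
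\end{proof}

In general, all tracks could be closed. Random pairing prevents this. From now on, let $N$ be the power of two with $1024k\le N<2048k$.

\begin{lemma}\label{lem:pairing}
Consider $2N$ disjoint labelled sets of items, called blocks, each block $B$ with a specified subset $B^\circ$. Arrange the blocks uniformly at random into $N$ ordered pairs. For each pair $(P,Q)$, take any track inside $P\cup Q$ that starts at $P^\circ$ and ends at $Q^\circ$. Suppose that ties between endpoints of tracks are broken by block label. Then the bidding procedure with $k$ agents fails with probability less than $1/2$.
\end{lemma}
\begin{proof}
Identify each block with its endpoint position. Every agent has a ranking of the blocks that does not depend on the pairing. Let $X$ be the set of blocks that have received a bid so far. It is a union of $k$ initial segments, one from each ranking. A pair $(P,Q)$ with $P\notin X$ and $Q\in X$ gives an open track that has received a bid. So at any time there are at most $k$ such pairs.

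If the procedure fails, then $X$ grows one block at a time to size $2N$, and at some moment $|X|=N$. It therefore suffices to bound the probability that some union $X$ of $k$ initial segments, with $|X|=N$, has at most $k$ such pairs.

Add the $k$ segments one after another. The union is determined by the number of new blocks contributed by each segment. The number of possible sets $X$ is thus at most
\[
\binom{N+k}{k}\le\bigl(e(N/k+1)\bigr)^k\le e^{N/128}.
\]
Fix one of them. The membership in $X$ of the $2N$ endpoints is distributed as $2N$ fair coins conditioned on exactly $N$ heads. The conditioning event has probability at least $1/(2N+1)$. Without conditioning, the number of pairs with $P\notin X$ and $Q\in X$ is binomial with parameters $N$ and $1/4$. By Hoeffding's inequality, it is at most $k\le N/8$ with probability at most $e^{-N/32}$. Hence the failure probability is at most $(2N+1)e^{-3N/128}<1/2$.
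\end{proof}

A \emph{round} extends an EF1 partial allocation as follows. Represent each group of $J$ by an agent with the zero valuation. Permute the current bundles along envy cycles until the envy graph is acyclic, which preserves EF1~\citep{Lipton}. Choose the priorities so that $i$ has priority over $j$ whenever $i$ envies $j$. Apply Lemma~\ref{lem:pairing} to blocks of unallocated items, with fresh pairings until it succeeds, and add each agent's window to her bundle.

A round preserves EF1. Indeed, if $i$ has priority over $j$, then her envy toward $j$ does not increase. Otherwise she did not envy $j$ before the round, and Lemma~\ref{lem:bidding} applies.

\subsection{Rounds with integral windows}
\begin{proof}[Proof of Lemma~\ref{lem:integral}]
We use recursive halving, as in \citet{DS}. Suppose that $2p$ vectors are paired so that partners are within $\varepsilon$ of each other. Applying Theorem~\ref{thm:signs} to the $p$ differences separates all partners into two halves whose sums are within $O(\varepsilon\sigma(p))$. Suppose this is done recursively. Each half inherits half of the deviation of its parent, and $\sigma(2p)\le2^{1/4}\sigma(p)$. So the sum of a part of size $p$ differs from its proportional share of the total by at most
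\begin{equation}\label{eq:halving}
\sum_{h\ge0}2^{-h}\,O(\varepsilon\sigma(2^hp))=O(\varepsilon\sigma(p)).
\end{equation}

Let $R'$ be the current pool, and assume $|R'|\ge4N$. Let $s$ be the largest power of two with $4Ns\le|R'|$. Divide $[0,1]^d$ into at most $s$ cubes of side $\varepsilon=1/\lfloor s^{1/d}\rfloor\le2s^{-1/d}$. Group the items whose vectors lie in a common cube into batches of $2N$ items. At most $2Ns$ items are left out, so we can select $s$ batches.

Halve the selected items recursively, always pairing items of the same batch. This yields $2N$ blocks, each with one item of every selected batch. By~\eqref{eq:halving}, the vectors $u(B)$ of all blocks are within $O(\varepsilon\sigma(s))$ of their average $b$. Put $B^\circ=B$.

To pass from a block $P$ to a block $Q$, we exchange their items one batch at a time. These exchanges change $u$ by vectors $\delta_1,\dots,\delta_s\in[-\varepsilon,\varepsilon]^d$, whose sum has norm $O(\varepsilon\sigma(s))$. We use the better of the following two orders.
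\begin{itemize}
\item Halve the $\delta_r$ recursively and list the leaves from left to right. Every prefix is a disjoint union of parts of distinct sizes. By~\eqref{eq:halving}, its sum has norm $O(\varepsilon\sum_{2^h\le s}\sigma(2^h))=O(\varepsilon\sigma(s)\log(2+s/d))$.
\item Apply Lemma~\ref{lem:steinitz} to the vectors $\delta_r/\varepsilon$, after changing their first coordinate from $0$ to $1$. Every prefix sum of the $\delta_r$ then has norm $O(\varepsilon d)$.
\end{itemize}
Thus every window $W$ has $s$ items, and $u(W)$ is within $O(\eta(s))$ of $b$, where
\[
\eta(s)=s^{-1/d}\min\{d,\ \sigma(s)\log(2+s/d)\}.
\]

Perform a round with these tracks, and repeat on the items that remain. A round with parameter $s$ starts with fewer than $8Ns=O(ks)$ items and allocates $ks$ of them. So each value of $s$ occurs $O(1)$ times. At any time, the vectors of any two bundles are therefore within $O(\sum_s\eta(s))$, where $s$ ranges over the powers of two used so far.

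For (a), run rounds only while $|R'|\ge4N2^{d^2}$. The total error is of order at most $\sum_{h\ge d^2}d\,2^{-h/d}=O(d^22^{-d})=O(1)$. This gives (F2), and averaging over the $k$ disjoint bundles gives (F3).

For (b), continue until $|R'|<4N$. The total error is of order at most $\sum_{h\ge0}d\,2^{-h/d}=O(d^2)$. It is also of order at most
\[
\sum_{2^h\le|R|/k}\sigma(2^h)\log(2+2^h/d)=O\bigl(\sqrt d\,\log^2(2+|R|/(kd))\bigr).
\]
Finally, eliminate envy cycles, choose priorities as in a round, and distribute the last items by round robin in that order. Round robin is EF1 and creates no envy toward later agents, so EF1 is preserved. Each bundle gains $O(1)$ items.
\end{proof}

\subsection{Postponing the rounding}
\begin{proof}[Proof of Lemma~\ref{lem:deferred}]
Each bundle will carry a \emph{supplement}, which is a nonnegative fractional vector of items that have been set aside. The supplement moves with its bundle when bundles are permuted, and agents ignore it when they compare bundles. We maintain that bundle plus supplement has exactly the same $u$-vector for all groups.

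\medskip\noindent\emph{One round.}
Let $R'$ be the current pool, and put $b=u(R')/(2N)$. Sparsify the uniform fractional partition of $R'$ into $2N$ parts. Each part now consists of a block $B$ of whole items and a vector $y_B$ on the split items, with $u(B)+u(y_B)=b$. There are at most $2Nd$ split items.

Order each block by Lemma~\ref{lem:steinitz}, applied to $u$, and put $B^\circ=B(1)$. For a pair $(P,Q)$, use the windows
\[
W(\tau)=P(1-\tau)\cup Q(\tau),
\]
where $\tau$ runs from $0$ to $1$ in steps of $1/(|Q|+1)$. These form a track from $P^\circ$ to $Q^\circ$. Let $z_P$ and $z_Q$ be the vectors given by Lemma~\ref{lem:steinitz} for $P(1-\tau)$ and $Q(\tau)$. The supplement of $W(\tau)$ is
\[
y=(z_P-\one_{P(1-\tau)})+(z_Q-\one_{Q(\tau)})+(1-\tau)y_P+\tau y_Q .
\]
It satisfies $u(W(\tau))+u(y)=b$.

Perform a round with these tracks. The $k$ chosen windows lie on different tracks. Hence their supplements vanish on the allocated items and sum to at most $1$ on every other item. Their total mass is at most $2k(d+1)+2Nd=O(kd)$.

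Add one more part so that the $k$ new supplements become a fractional partition of the unallocated items of $R'$, and sparsify it. This preserves the $u$-vector of each supplement, and in particular its mass. An item that now appears in a new supplement is either split or belongs entirely to that supplement. So there are $O(kd)$ such items. Remove them from the pool and set them aside.

The pool has lost at least the total mass of the chosen windows and their supplements, which is $k|R'|/(2N)\ge2^{-12}|R'|$. We stop when it has at most $kd$ items. This takes $O(\log\lambda)$ rounds, so $O(kd\log\lambda)$ items are then unallocated, counting those set aside.

\medskip\noindent\emph{Rounding once.}
We now have an EF1 partial allocation $(A_j)$ and accumulated supplements $y_j$ with $u(A_j)+u(y_j)=b^*$ for all $j$. No item is used more than once in total, so $b^*\le u(R)/k$. Apply Lemma~\ref{lem:round} to the supplements, again with one extra part. We obtain disjoint \emph{territories} $T_j\supseteq A_j$ such that $u(T_j)$ is within $O(\sqrt d)$ of $b^*$. From now on each territory moves with its bundle. A bundle is \emph{full} if it equals its territory.

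\medskip\noindent\emph{Giving full bundles to $J$.}
A group of $J$ retires as soon as it holds a full bundle. While some group of $J$ has not retired, consider the following directed graph on the groups that have not retired. A singleton points to the groups that she envies. A group of $J$ points to all groups that hold a full bundle.

If there is a cycle, give each group on it the bundle to which it points. Otherwise, take a vertex with no incoming edge. Its bundle is not full, since an unretired group of $J$ would otherwise point to it. Add to this bundle one more item of its territory.

Both operations preserve EF1 for the singletons. The first only improves their bundles, and the second adds one item to a bundle that no singleton envies. There are at most $|R|$ additions. Between two additions each group can improve at most $k$ times, so the process ends in polynomial time.

At the end, each bundle lies in its territory, and each group of $J$ holds a whole territory. So $u(A_j)\le b^*+O(\sqrt d)$ for all $j$, and $u(A_h)\ge b^*-O(\sqrt d)$ for all $h\in J$. This gives (F2) and (F3).
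\end{proof}

\subsection{A partition with a sharp envy threshold}\label{sec:threshold}
This subsection proves Lemma~\ref{lem:threshold}. Set $a=C\lambda^7\lceil\log(\lambda d)\rceil^2$, where $C$ is a sufficiently large absolute integer constant.

\paragraph{Normalization.}
Let the singletons pick $a$ items each by round robin. If the pool runs out, the result is $(a,a)$-fair and we are done. Otherwise, let $p_i$ be the value to $i$ of her last pick. Her picks are worth at least $ap_i$ to her, and each remaining item is worth at most $p_i$. Divide $v_i$ by $p_i$; if $p_i=0$, then $v_i$ already vanishes on the remaining items.

Denote the remaining pool again by $R$, and assume it is non-empty. All item values $v_i(g)$ on $R$ now lie in $[0,1]$. It suffices to allocate all but $O(kd)$ items of $R$ so that (F2) and (F3) hold with $e=O(\sqrt d)$ and
\begin{equation}\label{eq:additive}
v_i(A_j)\le v_i(A_i)+a\qquad(i\in I,\ j\in[k]).
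\end{equation}
Indeed, restoring the picks increases $e$ by at most $a$. It also makes every singleton EF$a$: she removes the picks from the other bundle, and her own picks cover the error in~\eqref{eq:additive}.

If $k<\lambda$, apply Lemma~\ref{lem:round} to the uniform fractional partition into $k$ parts, with $w(g)$ the concatenation of $u(g)/\lceil\sqrt{2d}\rceil$ and $(v_i(g))_{i\in I}/\lceil\sqrt{2k}\rceil$. This allocates every item, with error $O(\sqrt d)$ in $u$ and envy $O(\sqrt k)\le a$. We may therefore assume $k\ge\lambda$.

\paragraph{The random fractional partition.}
Set
\[
q=\lceil k/\lambda\rceil\le 2k/\lambda,\qquad K=k+2q\le3k,\qquad L=6\lambda,\qquad
\beta=\frac1{\lambda^4\lceil\log(\lambda d)\rceil}\le\frac1{32}.
\]
For $z\in[0,1]$ define
\[
\psi(z)=\begin{cases}
z/\beta,& z\le\beta,\\
1,&\beta\le z\le1-\beta,\\
2-(1-z)/\beta,& z\ge1-\beta,
\end{cases}
\qquad
\varphi(z)=\frac{z-\beta\psi(z)}{1-2\beta},
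\]
and $\Phi(z)=\int_0^z(y+\psi(y))\,dy$. We apply these functions entrywise to vectors and matrices. The function $\psi$ is nondecreasing and $(1/\beta)$-Lipschitz. The function $\varphi$ equals $0$ on $[0,\beta]$, equals $1$ on $[1-\beta,1]$, and is affine in between.

Let $\Pi$ be the polytope of fractional partitions $x$ of $R$ into $K$ parts with $u(x_j)=u(R)/K$ for every $j$. Each row has mass $|R|/K\le\lambda d$. Let $\xi\in\R^{K\times R}$ have independent entries with density $e^{-|z|/L}/(2L)$, and define
\[
x=x(\xi)=\operatorname*{arg\,max}_{x\in\Pi}\Bigl(\langle\xi,x\rangle-\sum_{j,g}\Phi(x_{jg})\Bigr).
\]
The maximizer is unique, so the law of $x$ is invariant under permutations of the rows.

Let $x=x(\xi)$ and $x'=x(\xi')$. Add the optimality conditions $\langle\xi-\Phi'(x),x'-x\rangle\le0$ and $\langle\xi'-\Phi'(x'),x-x'\rangle\le0$. Using the two properties of $\psi$, we get
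\begin{equation}\label{eq:monotone}
\|x-x'\|_2^2+\beta\|\psi(x)-\psi(x')\|_2^2\le\langle\xi-\xi',x-x'\rangle .
\end{equation}
In particular, $\xi\mapsto x(\xi)$ is $1$-Lipschitz in $\ell_2$.

We first show that few items are split.

\begin{claim}\label{cl:sparse}
The number $S$ of positive entries of $x$ satisfies $\E S\le|R|+6kd$.
\end{claim}
\begin{proof}
Let $V$ be the space of matrices that vanish outside the support of $x$ and satisfy the homogeneous versions of the $|R|+Kd$ equations defining $\Pi$. Then $\dim V\ge S-|R|-Kd$. By optimality, $\xi-\Phi'(x)$ is orthogonal to $V$.

The map $F(\xi)=\Phi'(x(\xi))$ is bounded and Lipschitz. We claim that $\operatorname{div}F=\dim V$ almost everywhere. Fix the support of $x$ and, for each entry, a linear piece of $\Phi'$ containing it. There are finitely many such patterns. Let $H$ be the diagonal matrix of the slopes of these pieces, which are positive, and let the columns of $Z$ be a basis of $V$. On the set of $\xi$ with this pattern, the orthogonality condition shows that $x(\xi)$ agrees with an affine map with linear part $Z(Z^\top HZ)^{-1}Z^\top$ (read as zero if $V=\{0\}$). Two Lipschitz maps have the same derivative almost everywhere on the set where they agree. So, almost everywhere on this set,
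\[
\operatorname{div}F=\operatorname{tr}\bigl(HZ(Z^\top HZ)^{-1}Z^\top\bigr)=\dim V .
\]

The entries of $F$ lie in $[0,3]$ and vanish outside the support of $x$. Integration by parts in each coordinate gives
\[
\E S-|R|-Kd\le\E\operatorname{div}F=\frac1L\,\E\langle\operatorname{sign}\xi,F\rangle\le\frac{\E S}{2\lambda}.
\]
Hence $\E S\le(1+1/\lambda)(|R|+Kd)\le|R|+6kd$.
\end{proof}

Next, any two events that are not too unlikely contain similar outcomes.

\begin{claim}\label{cl:close}
Let $r>0$, and let $\mathcal E,\mathcal E'$ be Borel sets with $\Pr[\xi\in\mathcal E]\Pr[\xi\in\mathcal E']>e^{-r}$. Then there are $\xi\in\mathcal E$ and $\xi'\in\mathcal E'$ with
\[
\|\psi(x(\xi))-\psi(x(\xi'))\|_2^2\le360\lambda^2r/\beta .
\]
\end{claim}
\begin{proof}
By Theorem~\ref{thm:talagrand}, there are $\xi\in\mathcal E$ and $\xi'\in\mathcal E'$ with $\xi-\xi'=\zeta_2+\zeta_1$, where $\|\zeta_2\|_2\le6L\sqrt r$ and $\|\zeta_1\|_1\le9Lr$. Since $\|x-x'\|_\infty\le1$, the right side of~\eqref{eq:monotone} is at most $\|x-x'\|_2^2+\|\zeta_2\|_2^2/4+\|\zeta_1\|_1$. Therefore $\beta\|\psi(x)-\psi(x')\|_2^2\le9L^2r+9Lr\le360\lambda^2r$.
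\end{proof}

We will round $\varphi(x)$ instead of $x$, so that all entries close to $1$ are rounded up. This keeps most rows balanced.

\begin{claim}\label{cl:balance}
There is a vector $b$ such that, with probability at least $9/10$, the vector $u(\varphi(x_j))$ is within $O(\sqrt d)$ of $b$ for all but at most $q$ rows $j$.
\end{claim}
\begin{proof}
Call a row \emph{thin} if it has at most $n_0=240\lambda^2d$ positive entries. By Claim~\ref{cl:sparse} and symmetry, row $1$ has at most $(\lambda+6)d\le4\lambda d$ positive entries in expectation. So it fails to be thin with probability at most $1/(60\lambda)$.

Fix a coordinate $w$ of $u$, and let $\mu_w$ be a median of $Y=w(\psi(x_1))$ conditional on row $1$ being thin. Put $r=\ln(480\lambda d)$ and $\Delta=(720n_0\lambda^2r/\beta)^{1/2}$. Consider the events
\[
\mathcal E=\{\text{row $1$ is thin and }Y\le\mu_w\},\qquad
\mathcal E'=\{\text{row $1$ is thin and }Y>\mu_w+\Delta\}.
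\]
For outcomes $x$ in $\mathcal E$ and $x'$ in $\mathcal E'$, the vector $\psi(x_1)-\psi(x'_1)$ has at most $2n_0$ nonzero entries and $\ell_1$-norm greater than $\Delta$. Its squared $\ell_2$-norm thus exceeds $360\lambda^2r/\beta$. Since $\Pr[\mathcal E]\ge1/4$, Claim~\ref{cl:close} gives $\Pr[\mathcal E']\le4e^{-r}=1/(120\lambda d)$. The lower tail is bounded in the same way.

Let $\mu$ be the vector of the $d$ medians. By a union bound and symmetry, each $u(\psi(x_j))$ is within $\Delta$ of $\mu$ except with probability $1/(30\lambda)$. The expected number of exceptional rows is at most $K/(30\lambda)\le q/10$, and we apply Markov's inequality. For every other row,
\[
u(\varphi(x_j))=\frac{u(R)/K-\beta\,u(\psi(x_j))}{1-2\beta}
\quad\text{is within $2\beta\Delta$ of}\quad
b=\frac{u(R)/K-\beta\mu}{1-2\beta}.
\]
Finally, $\beta\Delta=O\bigl((\beta\lambda^4d\log(\lambda d))^{1/2}\bigr)=O(\sqrt d)$.
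\end{proof}

We now prove the threshold property. Write $x_j[\theta]=\{g:\psi(x_{jg})\ge\theta\}$. Let $\Lambda=C'\lambda d$, where the absolute integer constant $C'$ is fixed below and does not depend on $C$. Given \emph{levels} $\ell\in\{0,\dots,\Lambda\}^I$, call row $j$
\begin{itemize}
\item \emph{low} if $v_i(x_j[5/4])\le\ell_i$ for all $i\in I$;
\item \emph{high} if $v_i(x_j[3/2])>\ell_i+a-1$ for some $i\in I$.
\end{itemize}
No row is both low and high.

\begin{claim}\label{cl:threshold}
With probability at least $9/10$, there are no levels $\ell$ for which $q$ rows are low and $q$ rows are high.
\end{claim}
\begin{proof}
Fix $\ell$ and two disjoint sets $G,G'$ of $q$ rows. Let $\mathcal E$ be the event that the rows of $G$ are low and those of $G'$ are high. Let $\mathcal E'$ be the same event with $G$ and $G'$ exchanged. By symmetry the two events have the same probability $\pi$.

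Take outcomes $x$ in $\mathcal E$ and $x'$ in $\mathcal E'$, and let $j\in G'$. Since item values are at most $1$, more than $a-1$ items lie in $x_j[3/2]\setminus x'_j[5/4]$. Each contributes at least $1/16$ to $\|\psi(x_j)-\psi(x'_j)\|_2^2$. The rows of $G$ are treated symmetrically. Thus $\|\psi(x)-\psi(x')\|_2^2>q(a-1)/8$, and Claim~\ref{cl:close} gives $\pi^2\le e^{-r}$ for
\[
r=\frac{\beta q(a-1)}{2880\lambda^2}\ge\frac{C\,k\log(\lambda d)}{5760}.
\]
There are at most $(\Lambda+1)^k4^K=\exp(O(k\log(\lambda d)))$ choices of $\ell$, $G$ and $G'$. The claim follows from a union bound when $C$ is large enough.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:threshold}]
The number of split items of $x$ is at most $S-|R|$. By Claim~\ref{cl:sparse} and Markov's inequality, it is at most $60kd$ with probability at least $9/10$. So with probability at least $7/10$, this bound and the conclusions of Claims~\ref{cl:balance} and~\ref{cl:threshold} all hold. We show that the following algorithm then succeeds. Its output can be checked, and we restart after a failure.

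\medskip\noindent\emph{Territories.}
Generate enough random bits to obtain a rational $\tilde\xi$ with $\|\tilde\xi-\xi\|_2\le\beta/(8|R|)$, and compute $\tilde x=x(\tilde\xi)$. After writing each variable as a sum of three bounded variables, one for each piece of $\Phi$, this is a convex quadratic program. It can be solved exactly in polynomial time~\citep{KTK}. By the Lipschitz property, the entries of $\psi(\tilde x)$ and $\psi(x)$ differ by at most $1/8$, and $u(\varphi(\tilde x_j))$ is within $1$ of $u(\varphi(x_j))$.

Every column of $\varphi(\tilde x)$ sums to at most $1$. This is clear if at most one entry of that column of $\tilde x$ exceeds $\beta$. Otherwise, it follows from $\varphi(z)\le(z-\beta)/(1-2\beta)$ for $z>\beta$. We can therefore apply Lemma~\ref{lem:round} to $\varphi(\tilde x)$ with one extra part. We obtain disjoint territories $T_1,\dots,T_K$ with $u(T_j)$ within $O(\sqrt d)$ of $u(\varphi(x_j))$. In particular $|T_j|\le2\lambda d+O(\sqrt d)$, and we choose $C'$ so that this is at most $\Lambda$.

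Define the \emph{core} of row $j$ as $D_j=\{g:\psi(\tilde x_{jg})\ge7/4\}$. Since $\psi(z)>1$ implies $\varphi(z)=1$, we have
\begin{equation}\label{eq:core}
\{g:x_{jg}=1\}\subseteq D_j\subseteq x_j[3/2]\subseteq x_j[5/4]\subseteq T_j .
\end{equation}

By Claim~\ref{cl:balance}, at least $k+q$ territories have $u$-vectors within $O(\sqrt d)$ of each other. We find $k+q$ such territories by trying each territory as a center, and discard the rest.

\medskip\noindent\emph{Bidding.}
Order each retained territory with its core first. Its prefixes form a track that starts at the empty set; for an empty territory, use $(\emptyset,\emptyset)$. Run the bidding procedure among the singletons, with all positions of index $0$ ranked last. As long as no track is closed, at most $|I|<k+q$ tracks have received bids. A free agent then always has an untried position of positive index. Hence no track is ever closed, and the procedure does not fail.

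Let $W_i$ be the window of singleton $i$, and put $\ell_i=\lceil v_i(W_i)\rceil\le\Lambda$. Exactly $|J|+q$ tracks received no bid. By Lemma~\ref{lem:bidding} and~\eqref{eq:core}, their rows are low. By Claim~\ref{cl:threshold}, fewer than $q$ rows are high.

Give each group of $J$ the whole territory of a different track that received no bid. Call a core $D_j$ \emph{safe} if $v_i(D_j)\le\ell_i+a-1$ for all $i\in I$. By~\eqref{eq:core}, fewer than $q$ cores are unsafe. A singleton $i$ on track $j$ receives $W_i\cup D_j$ if $D_j$ is safe, and $W_i$ otherwise.

\medskip\noindent\emph{Verification.}
The sets $W_i$ and $D_j$ are prefixes of the same order, so their union is one of them. Every bundle is therefore a held window, a safe core, or a territory without a bid. Singleton $i$ values these at most $v_i(W_i)+1$, $v_i(W_i)+a$ and $v_i(W_i)$, respectively. This proves~\eqref{eq:additive}.

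Every bundle lies in a retained territory, and the groups of $J$ hold whole retained territories. This gives (F2) with $e=O(\sqrt d)$. Averaging over the $k+q$ retained territories gives (F3).

Finally, by~\eqref{eq:core}, an item that is not split in $x$ lies in a core. The only cores that may be incompletely allocated are those of the $q$ discarded territories, those of the $q$ unused tracks, and the unsafe ones. So at most $60kd+3q\Lambda=O(kd)$ items remain.
\end{proof}

\subsection{Combining the stages}
\begin{proof}[Proof of Theorem~\ref{thm:group}]
Let $I$ be the set of groups of size one. The other groups contain $t\le2(n-k)$ agents in total. Put $d=2t+1$ and $E=\lceil C''\sqrt d\rceil$ for a large absolute constant $C''$.

If $m<2kE$, use round robin among the $k$ groups, with each singleton picking a favorite item. This is EF1 for the singletons, and every bundle has at most $2E$ items. Otherwise, let $u$ consist of the constant coordinate $1$ and of the two measures given by Lemma~\ref{lem:reduction} for each of the $t$ agents.

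We run six stages. Each starts from empty bundles and works on the items left by the previous stage.
\begin{center}
\begin{tabular}{clll}
\toprule
Stage & Tool & Fairness & Items left\\
\midrule
1 & Lemma~\ref{lem:integral}(a) & $(1,O(1))$ & $O(k2^{d^2})$\\
2 & Lemma~\ref{lem:deferred} & $(1,O(\sqrt d))$ & $O(kd\cdot d^2)$\\
3 & Lemma~\ref{lem:deferred} & $(1,O(\sqrt d))$ & $O(kd\log d)$\\
4 & Lemma~\ref{lem:deferred} & $(1,O(\sqrt d))$ & $O(kd\log\log d)$\\
5 & Lemma~\ref{lem:threshold} & $(O(\log^3d),O(\sqrt d))$ & $O(kd)$\\
6 & Lemma~\ref{lem:integral}(b) & $(1,O(\sqrt d))$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Here $d\ge5$. Stage~5 uses $\lambda=O(\log\log d)$, so that $a=O(\log^3d)=O(\sqrt d)$.

Give each group the union of its six bundles. By additivity, every singleton is envy-free up to $O(\log^3d)$ items. Summing (F2) and (F3) over the stages gives, for $C''$ large enough,
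\[
u(A_j)\le u(A_h)+E\quad\text{and}\quad u(A_j)\le6u(M)/k+E\qquad(j\in[k],\ h\in J).
\]
By Lemma~\ref{lem:reduction}, every other agent is EF$(13E)$. Since $d\le4(n-k)+1$, both bounds of the theorem follow. Each stage takes expected polynomial time.
\end{proof}

\section{Proof of the consensus bound}
\maincons*
\begin{proof}
Treat the private agents as singletons, so that $I=[k]$, and put $d=2t+1$. Let $E\ge1$ be the error bound of Lemma~\ref{lem:integral}(b) for $R=M$, rounded up to an integer. If $m<2kE$, round robin among the private agents suffices.

Otherwise, let $u$ consist of the constant coordinate $1$ and of the two measures given by Lemma~\ref{lem:reduction} for each consensus valuation. Lemma~\ref{lem:integral}(b) returns an allocation that is EF1 for the private agents and satisfies $u(A_j)\le u(A_h)+E$ for all $j,h\in[k]$. Averaging over $h$ gives $u(A_j)\le u(M)/k+E$. By Lemma~\ref{lem:reduction}, every consensus agent of every group is EF$(13E)$.
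\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Anand and Chen(2026)]{AC}
E.~Anand and P.~Chen. The Koml\'os problem in matrix-multiplication time. arXiv:2610.20995, 2026.

\bibitem[Barman et~al.(2025)]{BELS}
S.~Barman, S.~Ebadian, M.~Latifian, and N.~Shah. Fair division with market values. In \emph{AAAI}, 2025.

\bibitem[Biswas and Barman(2018)]{BB}
A.~Biswas and S.~Barman. Fair division under cardinality constraints. In \emph{IJCAI}, 2018.

\bibitem[Bu et~al.(2023)]{Bu}
X.~Bu, Z.~Li, S.~Liu, J.~Song, and B.~Tao. Fair division with allocator's preference. In \emph{WINE}, 2023.

\bibitem[Caragiannis et~al.(2019)]{CGH}
I.~Caragiannis, N.~Gravin, and X.~Huang. Envy-freeness up to any item with high Nash welfare: The virtue of donating items. In \emph{EC}, 2019.

\bibitem[Caragiannis et~al.(2025)]{CLS}
I.~Caragiannis, K.~G. Larsen, and S.~Shyam. A new lower bound for multicolor discrepancy with applications to fair division. In \emph{SAGT}, 2025.

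\bibitem[Cookson et~al.(2026)]{CRDS}
B.~Cookson, J.~de~Raaij, M.~Dupr\'e la Tour, and N.~Shah. Balanced fair division. arXiv:2612.29275, 2026.

\bibitem[Crawford and Knoer(1981)]{CK}
V.~P. Crawford and E.~M. Knoer. Job matching with heterogeneous firms and workers. \emph{Econometrica}, 49, 1981.

\bibitem[Doerr and Srivastav(2003)]{DS}
B.~Doerr and A.~Srivastav. Multicolour discrepancies. \emph{Combin. Probab. Comput.}, 12, 2003.

\bibitem[Dupr\'e la Tour(2026)]{Dupre}
M.~Dupr\'e la Tour. Bad news for couples: Bounds for fair division of indivisible items among groups. arXiv:2601.01012, 2026.

\bibitem[Dupr\'e la Tour and Igarashi(2026)]{DI}
M.~Dupr\'e la Tour and A.~Igarashi. Computing EF1 allocations with few value queries. arXiv:2611.22376, 2026.

\bibitem[Eldan and Singh(2018)]{ES}
R.~Eldan and M.~Singh. Efficient algorithms for discrepancy minimization in convex sets. \emph{Random Structures Algorithms}, 53, 2018.

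\bibitem[G\"olz and Yaghoubizade(2026)]{GY}
P.~G\"olz and H.~Yaghoubizade. Fair division among couples and small groups. In \emph{AAAI}, 2026.

\bibitem[Grinberg and Sevastyanov(1980)]{GS}
V.~S. Grinberg and S.~V. Sevastyanov. Value of the Steinitz constant. \emph{Funct. Anal. Appl.}, 14, 1980.

\bibitem[Guo et~al.(2026a)]{GFLa}
S.~Guo, E.~X. Fang, and J.~Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

\bibitem[Guo et~al.(2026b)]{GFLb}
S.~Guo, E.~X. Fang, and J.~Lu. Vector balancing in polynomial time. arXiv:2609.23540, 2026.

\bibitem[Joji\'c et~al.(2021)]{JPZ}
D.~Joji\'c, G.~Panina, and R.~\v{Z}ivaljevi\'c. Splitting necklaces, with constraints. \emph{SIAM J. Discrete Math.}, 35, 2021.

\bibitem[Kozlov et~al.(1980)]{KTK}
M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Comput. Math. Math. Phys.}, 20, 1980.

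\bibitem[Kyropoulou et~al.(2020)]{KSV}
M.~Kyropoulou, W.~Suksompong, and A.~A. Voudouris. Almost envy-freeness in group resource allocation. \emph{Theoret. Comput. Sci.}, 841, 2020.

\bibitem[Lipton et~al.(2004)]{Lipton}
R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi. On approximately fair allocations of indivisible goods. In \emph{EC}, 2004.

\bibitem[Lov\'asz et~al.(1986)]{LSV}
L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi. Discrepancy of set-systems and matrices. \emph{European J. Combin.}, 7, 1986.

\bibitem[Lovett and Meka(2015)]{LM}
S.~Lovett and R.~Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.}, 44, 2015.

\bibitem[Manurangsi and Meka(2026)]{MM}
P.~Manurangsi and R.~Meka. Tight lower bound for multicolor discrepancy. In \emph{SOSA}, 2026.

\bibitem[Manurangsi and Suksompong(2022)]{MS}
P.~Manurangsi and W.~Suksompong. Almost envy-freeness for groups: Improved bounds via discrepancy theory. \emph{Theoret. Comput. Sci.}, 930, 2022.

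\bibitem[Maurey(1991)]{Maurey}
B.~Maurey. Some deviation inequalities. \emph{Geom. Funct. Anal.}, 1, 1991.

\bibitem[Rothvoss(2017)]{Rothvoss}
T.~Rothvoss. Constructive discrepancy minimization for convex sets. \emph{SIAM J. Comput.}, 46, 2017.

\bibitem[Shekhovtsov et~al.(2026)]{SSCK}
A.~Shekhovtsov, G.~Sokolov, M.~Cherniavskii, and A.~Kupavskii. Nearly tight bounds for proportional group fair divisions and one-sided discrepancy. arXiv:2609.03682, 2026.

\bibitem[Spencer(1985)]{Spencer}
J.~Spencer. Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.}, 289, 1985.

\bibitem[Talagrand(1991)]{Talagrand}
M.~Talagrand. A new isoperimetric inequality and the concentration of measure phenomenon. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1469, 1991.
\end{thebibliography}

\appendix
\section{Missing proofs}

\rounding*
\begin{proof}
Choose an integer $H\ge1$ with $2^H\ge|R|$ and $H=O(\log(|R|+2))$. Round each entry of $x$ up or down to a multiple of $2^{-H}$, keeping all column sums equal to $1$. This changes each $w(x_j)$ by at most $1$ in every coordinate.

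For $h=H,H-1,\dots,1$, suppose that all entries are multiples of $2^{-h}$. Each column has an even number of odd multiples of $2^{-h}$. Pair them up. To a pair of rows $j,j'$ in column $g$, associate the vector that has one block of coordinates for each row and equals $w(g)$ in block $j$, $-w(g)$ in block $j'$, and zero elsewhere. Its Euclidean norm is less than $2$, so Theorem~\ref{thm:signs}(a) gives signs for which the signed sum has maximum norm less than $198$.

According to the sign of the pair, add $2^{-h}$ to one of its entries and subtract $2^{-h}$ from the other. All entries become multiples of $2^{-h+1}$ and stay in $[0,1]$. The column sums do not change, and each $w(x_j)$ moves by at most $198\cdot2^{-h}$.

The final matrix is integral, and the total error is at most $199$. Entries equal to $0$ or $1$ are never modified.
\end{proof}

\steinitz*
\begin{proof}
If $P(\tau)$ is empty, take $z=\tau\one_P$. We may thus assume $|P|>d$. For $p=0,\dots,|P|-d$, we construct the set $P_p$ of the first $p$ items and a vector $z_p$ with
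\[
\one_{P_p}\le z_p\le\one_P,\qquad w(z_p)=\frac{p+d}{|P|}\,w(P).
\]
Start with $z_0=(d/|P|)\one_P$. Given $z_p$ with $p<|P|-d$, consider the polytope of vectors $z$ with $\one_{P_p}\le z\le\one_P$ and $w(z)=\frac{p+1+d}{|P|}w(P)$. It contains a convex combination of $z_p$ and $\one_P$. Let $z_{p+1}$ be a vertex. It has at most $d$ fractional entries, and its entries sum to $p+1+d$. So at least $p+1$ entries equal $1$. Append to the order an item outside $P_p$ whose entry is $1$.

Finally, if $p=\lfloor\tau|P|\rfloor-d\ge1$, then $(p+d)/|P|\le\tau\le1$. A convex combination of $z_p$ and $\one_P$ is the required vector.
\end{proof}

\reduction*
\begin{proof}
Let $S$ consist of $2kE$ items of largest $w$-value, and let $\theta$ be the smallest value in $S$. Put $y=\one_S$. Put $z(g)=w(g)/\theta$ if $g\notin S$ and $\theta>0$, and $z(g)=0$ otherwise. Then $w(A\setminus S)=\theta z(A)$ for every set $A$.

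Averaging the first hypothesis over $j$ gives $|A_h\cap S|\ge2E-E=E$. The third gives $|A_j\cap S|\le13E$. By the second,
\[
w(A_j\setminus S)=\theta z(A_j)\le\theta z(A_h)+\theta E\le w(A_h\setminus S)+w(A_h\cap S)=w(A_h).
\]
So removing the at most $13E$ items of $A_j\cap S$ eliminates the envy toward group $j$.
\end{proof}

\end{document}
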